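# Almost Sure Rates of Estimation on Convex Classes of Bounded Densities

Claude

*Autonomous unpublished manuscript*

A bounded affine function $Tf$ of a density $f$, e.g., a derivative of $f$, is estimated from $n$ independent observations, and the error is measured in the norm of an arbitrary separable Banach space. The density ranges over a closed convex class on which $T$ is continuous and whose members are bounded by a fixed multiple of one of them. Let $R_n$ be the minimax error at a fixed confidence level, and let $\omega$ be the modulus of continuity of $T$ in the squared Hellinger distance. The best almost complete rate, among all estimates, is shown to be $R_n+\omega(n^{-1}\log n)$. The rate $R_n+\omega(n^{-1}\log\log n)$ is attained almost surely. If the modulus is realized up to a constant at a single density, no rate of smaller order is attained almost surely, and a series test identifies all monotone almost sure rates. The results apply to every Banach space of bounded functions on a probability space that contains the constants and whose norm dominates the supremum norm.

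AMS 2020 subject classification: Primary 62G05; secondary 62G20, 60F15.
Key words and phrases: almost complete convergence, iterated logarithm, density derivative, Hellinger modulus.

## I. Introduction

Rates of strong convergence of density estimates usually carry a logarithm that is absent from rates in the mean. Greblicki and Pawlak [14] estimated the $p$th derivative of a density having $r$ derivatives by a Hermite series. Under tail conditions they bounded the integrated square error by $O(n^{-2(r-p)/(2r+1)})$ in the mean, and by $\log n$ times this almost completely. The first rate is minimax, see Comte, Duval and Sacko [7]. The exact almost sure behaviour of several particular estimates is also known, see Hall [15], Giné and Nickl [12], and Dümbgen, Wellner and Wolff [10]. Such results do not tell whether a logarithm comes from the estimate or from the problem itself. In this paper we settle that question, up to constants, for all estimates and an arbitrary norm, under conditions (C1)–(C3) below.

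Let $X_1,X_2,\ldots$ be independent observations with density $f$ relative to a $\sigma$-finite measure $\mu$ on a space $\mathcal X$. Throughout, $f$ belongs to a convex class $\mathcal F$, and $T$ is a bounded, nonconstant affine map of $\mathcal F$ into a separable Banach space $\mathbb B$. An estimate $\hat T_n$ is a function of $X_1,\ldots,X_n$ and, possibly, of an independent randomization.

A positive sequence $\{a_n\}$ is an *almost sure rate* if there are estimates such that, for every $f\in\mathcal F$,

$$\limsup_n \|\hat T_n-Tf\|/a_n<\infty\qquad\text{a.s.}$$

It is an *almost complete rate* if there are estimates such that, for every $f\in\mathcal F$ and some $C_f$,

$$\sum_n P_f\{\|\hat T_n-Tf\|>C_fa_n\}<\infty .$$

As in [14], no uniformity in $f$ is required, so minimax lower bounds do not apply directly.

Let $R_n(\delta)$ be the infimum of the $\rho$ for which some estimate satisfies $P_f\{\|\hat T_n-Tf\|>\rho\}\le\delta$ for all $f\in\mathcal F$, and let $R_n=R_n(1/8)$. Put

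$$H^2(f,g)=\tfrac12\int(\sqrt f-\sqrt g)^2d\mu,\qquad \omega(u)=\sup\{\|Tf-Tg\|: f,g\in\mathcal F,\ H^2(f,g)\le u\}.$$

Since $H^2$ is jointly convex, replacing $g$ by $f+(g-f)/\lambda$ gives

$$\omega(\lambda u)\le\lambda\,\omega(u),\qquad\lambda\ge1. \tag{1}$$

We shall refer to the following conditions.

**(C1)** There are $f_0\in\mathcal F$ and $S\ge1$ such that $f\le Sf_0$ for all $f\in\mathcal F$.

**(C2)** $\mathcal F$ is bounded and complete in some norm for which $T$ and the inclusion $\mathcal F\to L_1(\mu)$ are continuous.

**(C3)** There are $f_c\in\mathcal F$ and $c_0$ such that, for all $u>0$,

$$\omega(u)\le c_0\sup\{\|Tg-Tf_c\|: g\in\mathcal F,\ H^2(g,f_c)\le u\}.$$

Under (C1) and (C2) the best almost complete rate is

$$R_n+\omega(n^{-1}\log n).$$

Under all three conditions,

$$R_n+\omega(n^{-1}\log\log n)$$

is an almost sure rate and no sequence of smaller order is one. Thus strong convergence never multiplies the minimax error by a logarithm as a whole. The logarithm enters only through the difficulty of distinguishing two densities. Our main result, Theorem 3, is a test that decides whether a given monotone sequence is an almost sure rate. The estimates we construct serve to prove existence and are not meant for computation.

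## II. Error at a Given Confidence Level

We first need a finite sample bound. It costs little to let the model be slightly wrong. Define $R_n(\delta,u)$ like $R_n(\delta)$, but require the bound on $\|\hat T_n-Tf\|$ whenever the observations have a density $g$, not necessarily in $\mathcal F$, with $H^2(f,g)\le u$. Thus $R_n(\delta,0)=R_n(\delta)$.

**THEOREM 1.** *Let $n\ge2$, $0<\delta\le1/8$, $u\ge0$ and $w=u+n^{-1}\log(1/\delta)$. Then*

$$R_n(\delta,u)\ge\max\{R_n,\ \omega(w)/32\}. \tag{2}$$

*If (C1) holds, then*

$$R_n(\delta,u)\le144R_n+\omega(5760\,w\log(9S)). \tag{3}$$

To prove (3) we replace about half of the observations, at random, by artificial ones drawn from $f_0$, and apply an estimate that succeeds with constant probability. Enough repetitions yield a list that almost certainly contains a good value, and tests then find one. Three lemmas are needed.

**LEMMA 1.** *Let $f_1\in\mathcal F$ and $0<s\le1$. Any sequence of estimates can be turned into one whose errors under $f$ have the same joint law as $1/s$ times the errors of the original sequence under $(1-s)f_1+sf$. Moreover,*

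$$R_m(\delta+ns/m)\le R_n(\delta)/s. \tag{4}$$

*Proof.* Keep each observation with probability $s$, and otherwise replace it by a draw from $f_1$. The new observations have density $f'=(1-s)f_1+sf$, and $Tf=(Tf'-(1-s)Tf_1)/s$. The number of genuine observations needed to produce $n$ new ones has mean $ns$. It therefore exceeds $m$ with probability at most $ns/m$. ∎

Mixing with a fixed density is a familiar device, see Yang and Barron [26] and Shrotriya and Neykov [24]. The next lemma is a standard selection by tests, as in Birgé [2]. It rests on a theorem of Le Cam [18, Section 16.4] and Birgé [3]: *if $\mathcal A$ and $\mathcal A'$ are convex sets of densities and $H^2(g,g')\ge v$ for all $g\in\mathcal A$, $g'\in\mathcal A'$, then some test between them based on $m$ observations has both error probabilities at most $e^{-mv}$.*

**LEMMA 2.** *Let $z_1,\ldots,z_M\in\mathbb B$ and $\rho,v>0$. There is an estimate $\hat T$ based on $m$ observations such that*

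$$P_g\{\|\hat T-Tf\|>3\rho+\omega(v)\}\le Me^{-mv/4}$$

*whenever $f\in\mathcal F$, $\min_i\|z_i-Tf\|\le\rho$ and $H^2(f,g)\le v/16$.*

*Proof.* Let $\mathcal A_i$ consist of the densities $g$ such that $H^2(f,g)\le v/16$ for some $f\in\mathcal F$ with $\|Tf-z_i\|\le\rho$. This set is convex. If $\|z_i-z_j\|>2\rho+\omega(v)$, the triangle inequality for $H$ shows that $H^2\ge v/4$ between $\mathcal A_i$ and $\mathcal A_j$. Test all such pairs, letting an empty set lose to a nonempty one. Let $\hat T$ be the first $z_i$ that wins all its tests, or $z_1$ if there is none.

If $\|z_i-Tf\|\le\rho$, then $z_i$ wins all its tests except with probability $Me^{-mv/4}$. In that case every other undefeated point is within $2\rho+\omega(v)$ of $z_i$. ∎

When the $z_i$ are random, we first round them to a fixed countable dense subset of $\mathbb B$. This changes $\rho$ arbitrarily little and removes questions of measurability.

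For $x\in\mathcal X^m$, let $Y(x)$ be obtained by replacing each $x_i$, independently and with probability $1/2$, by a draw from $f_0$. Write $K\varphi(x)=E\varphi(Y(x))$ and $\bar f=(f+f_0)/2$.

**LEMMA 3.** *Let $f\le Sf_0$, let $g$ be any density, and let $q=1/(40\log(9S))$. If $\varphi:\mathcal X^m\to[0,1]$ and $E_{\bar f}\varphi>0$, then*

$$E_g[(K\varphi)^{-q}]\;E_{\bar f}[\varphi^q]\le\exp\{10mH^2(f,g)\}. \tag{5}$$

This is a reverse hypercontractive inequality of the kind due to Borell [5] and Mossel, Oleszkiewicz and Sen [23]. Liu, van Handel and Verdú [20] used such inequalities for converse theorems. The point here is that $K$ resamples from the known $f_0$, so that the statistician can apply it.

*Proof.* For $y>0$ put

$$\Phi(y)=\Big(\frac{1+y}2\Big)^{-q}-1,\qquad D(y)=1+q(y-1)-y^q .$$

Then $-1<\Phi\le 2^q-1\le q<1/80$ and $D\ge0$. We claim that

$$\Phi(y)+\tfrac14\Phi(y)^2+\tfrac12(y^q-1)\le D(y)/(2S). \tag{6}$$

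Write $y=e^{2z}$, $\kappa=\log(9S)$ and $z_0=2\kappa-1\ge\kappa$.

Let $|z|\le z_0$. The number $\ell=\log((1+y)/2)=z+\log\cosh z$ satisfies $q|\ell|\le2q|z|\le1$. For $|x|\le1$ we have $e^x-1\le x+x^2$ and $|e^x-1|\le2|x|$. The left side of (6) is therefore at most

$$-q\ell+2q^2\ell^2+qz+2q^2z^2\le-q\log\cosh z+10q^2z^2 .$$

Integrating $\tanh x\ge x/(1+x)$, $x\ge0$, gives $\log\cosh z\ge z^2/(2+2|z|)\ge10qz^2$. So the left side is nonpositive.

Let $z<-z_0$. Then $y^q\le e^{-1/20}$ and $0\le\Phi\le q$. The left side is at most $q+q^2/4-(1-e^{-1/20})/2<0$.

Let $z>z_0$. Then $\Phi+\Phi^2/4\le0$ and $\sqrt y\ge9S$. Also $y^q-1\le qy^q\log y\le4q\sqrt y$. Hence

$$(S+1)(y^q-1)\le8Sq\sqrt y\le\tfrac89qy\le q(y-1),$$

that is, $S(y^q-1)\le D(y)$. This proves (6).

We now prove (5) for all $\varphi$ bounded above and away from zero. The stated case follows by applying this to $\varphi+\varepsilon$ and letting $\varepsilon\downarrow0$.

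Let $m=1$. By homogeneity we may take $E_{f_0}\varphi=1$, so that $(K\varphi)^{-q}=1+\Phi(\varphi)$. As $\log x\le x-1$, the logarithm of the left side of (5) is at most

$$E_g\Phi(\varphi)+\tfrac12E_f(\varphi^q-1)-\tfrac12E_{f_0}D(\varphi). \tag{7}$$

From $g-f=(\sqrt g-\sqrt f)^2+2\sqrt f(\sqrt g-\sqrt f)$, $|\Phi|\le1$ and $2ab\le4a^2+b^2/4$ we get

$$E_g\Phi(\varphi)\le E_f\big[\Phi(\varphi)+\tfrac14\Phi(\varphi)^2\big]+10H^2(f,g).$$

By (6) and $f\le Sf_0$, expression (7) is at most $c=10H^2(f,g)$.

The passage to general $m$ is the usual induction. For a positive function $F$ on $\mathcal X^{m-1}$, the Cauchy–Schwarz inequality gives

$$\Lambda(F):=1/E_g(1/F)=\inf\{E_g(FV^2):E_gV=1\}.$$

Hence $\Lambda$ of an average is at least the average of the values of $\Lambda$. Let $\psi(y,x')$ result from applying $K$ to $\varphi(y,\cdot)$ in the last $m-1$ variables. Apply the case $m=1$ for each fixed $x'$, integrate over $x'$, and then use the induction hypothesis:

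$$\frac1{E_g(K\varphi)^{-q}}\ge e^{-c}\Lambda\Big(\int\psi(y,\cdot)^q\bar f(y)\,d\mu(y)\Big)\ge e^{-c}\int\Lambda\big(\psi(y,\cdot)^q\big)\bar f(y)\,d\mu(y)\ge e^{-mc}E_{\bar f}\varphi^q .$$

This is (5). ∎

*Proof of Theorem 1.* Put $t=\log(1/\delta)$. Clearly $R_n(\delta,u)\ge R_n$. If $f,g\in\mathcal F$ and $H^2(f,g)\le u$, an estimate computed from a sample from $g$ has to be close to both $Tf$ and $Tg$. Thus $R_n(\delta,u)\ge\omega(u)/2$.

If $H^2(f,g)\le\min(t/n,1)/8$, Le Cam's inequality gives

$$\int\min(f^{\otimes n},g^{\otimes n})\ge\tfrac12(1-H^2(f,g))^{2n}\ge\tfrac12e^{-2t/7}>2\delta .$$

Events having probability at least $1-\delta$ under $f$ and under $g$, respectively, must then intersect. By (1) and $H^2\le1$, it follows that $R_n(\delta)\ge\omega(t/n)/16$. Since $\omega(w)\le2\max\{\omega(u),\omega(t/n)\}$, we obtain (2).

For (3), let $m=\lfloor n/2\rfloor\ge n/3$ and $\rho>48R_n$. By (4) with $s=1/24$, we have $R_m(1/4)\le24R_n$. Now $\bar f\in\mathcal F$ and $Tf=2T\bar f-Tf_0$. So there is an estimate $U$ such that, for every $f\in\mathcal F$, the function $\varphi(y)=P\{\|U(y)-Tf\|\le\rho\}$ on $\mathcal X^m$ satisfies

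$$E_{\bar f}\varphi^q\ge E_{\bar f}\varphi\ge3/4.$$

Put

$$\tau=mu+t,\qquad M=\lceil e^{10\tau/q}\rceil\le e^{11\tau/q},\qquad v=48\tau/(qm).$$

Given $X=(X_1,\ldots,X_m)$, draw $M$ independent copies $z_1,\ldots,z_M$ of $U(Y(X))$. Let the observations have density $g$ with $H^2(f,g)\le u$. Since $(1-x)^M\le e^{-Mx}\le(Mx)^{-q}$, Lemma 3 yields

$$P_g\{\min_i\|z_i-Tf\|>\rho\}=E_g(1-K\varphi)^M\le\tfrac43M^{-q}e^{10mu}\le\tfrac43e^{-10t}\le\delta/2 .$$

As $u\le v/16$, we can apply Lemma 2 to the next $m$ observations. It fails with probability at most $Me^{-mv/4}\le e^{-\tau/q}\le\delta/2$. Therefore $R_n(\delta,u)\le3\rho+\omega(v)$. Finally $v\le144w/q$, which gives (3). ∎

For real-valued $T$ and $u=0$, Theorem 1 is essentially due to Donoho and Liu [8] and Juditsky and Nemirovski [17], who do not need (C1). Bounds of this additive form are known for the Hellinger loss [2] and for the mean of a random vector, see Lugosi and Mendelson [21]. Ma, Verchand and Samworth [22] found the form in a number of examples. The usual general way of raising the confidence splits the sample into about $t$ blocks, see Hsu and Sabato [16]. It gives an error of order $R_{n/t}$, which is too large for the theorems below.

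## III. Almost Complete Convergence

**THEOREM 2.** *Let (C1) and (C2) hold. A positive nonincreasing sequence $\{a_n\}$ is an almost complete rate if and only if*

$$R_n+\omega(n^{-1}\log n)=O(a_n). \tag{8}$$

*Proof.* If (8) holds, apply (3) with $\delta=n^{-2}$ and use (1).

Conversely, let $\{\hat T_n\}$ attain the rate. Then $\mathcal F$ is the union of the sets

$$\mathcal F_j=\Big\{f:\sum_nP_f\{\|\hat T_n-Tf\|>ja_n\}\le j\Big\},\qquad j=1,2,\ldots.$$

If $f_i\to f$ in the norm of (C2), then $Tf_i\to Tf$, and the laws of $(X_1,\ldots,X_n)$ converge in total variation. By Fatou's lemma each term of the series is lower semicontinuous in $f$. So $\mathcal F_j$ is closed.

By Baire's theorem some $\mathcal F_j$ contains a ball of $\mathcal F$, with centre $f_1$, say. Since $\mathcal F$ is bounded, the ball contains $(1-s)f_1+s\mathcal F$ for some $s>0$. Lemma 1 now gives estimates $\tilde T_n$ such that, with $A=j/s$,

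$$\sum_nP_f\{\|\tilde T_n-Tf\|>Aa_n\}\le j\qquad\text{for all }f\in\mathcal F.$$

Choosing the index $n$ uniformly at random from $m+1,\ldots,2m$, we find that $R_{2m}(j/m)\le Aa_m$. For $m\ge\max(16j,j^2)$, inequality (4) with $s=1/32$ gives

$$R_m\le32R_{2m}(1/16)\le32Aa_m,$$

while (1) and (2) give

$$\omega(m^{-1}\log m)\le4\,\omega\big((2m)^{-1}\log(m/j)\big)\le128Aa_m .$$

This is (8). ∎

In particular, the minimax rate itself is attained almost completely exactly when $\omega(n^{-1}\log n)=O(R_n)$. The category argument is that of the Banach–Steinhaus theorem. Lower bounds at an individual distribution were obtained earlier, for the mean error in particular classes, by Birgé [4] and by Antos, Györfi and Kohler [1].

## IV. Almost Sure Convergence

Let $\{a_n\}$ be positive, nonincreasing and convergent to zero. Define

$$n_k=\min\{n:a_n\le2^{-k}\},\qquad \eta(\varepsilon)=\inf\{H^2(f,g):f,g\in\mathcal F,\ \|Tf-Tg\|>\varepsilon\},$$

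with $\inf\emptyset=\infty$. For large $n$, let $k(n)$ be the largest $k$ with $n_k\le n$. Then $k(n)\to\infty$ and

$$2^{-k(n)}<2a_n. \tag{9}$$

**THEOREM 3.** *Let (C1)–(C3) hold. Then $\{a_n\}$ is an almost sure rate if and only if*

$$R_n=O(a_n) \tag{10}$$

*and*

$$\sum_{k=1}^\infty\exp\{-n_k\,\eta(C2^{-k})\}<\infty\qquad\text{for some }C>0. \tag{11}$$

*If either condition fails, then for every sequence of estimates*

$$\limsup_n\|\hat T_n-Tf\|/a_n=\infty\qquad\text{a.s.} \tag{12}$$

*for all $f$ outside a set of the first category in $\mathcal F$.*

*Proof.* Suppose that (10) and (11) hold, and put $t_k=\min\{n_k\eta(C2^{-k}),k\}$. Then $\sum e^{-t_k}<\infty$, so $t_k\to\infty$. For large $k$ we have $t_k/(2n_k)<\eta(C2^{-k})$, and hence $\omega(t_k/(2n_k))\le C2^{-k}$. Also $R_{n_k}=O(2^{-k})$. By (1) and (3) there are a constant $C'$ and estimates $U_k$, based on $n_k$ observations, such that

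$$P_f\{\|U_k-Tf\|>C'2^{-k}\}\le e^{-t_k}\qquad\text{for all }f\in\mathcal F .$$

By the Borel–Cantelli lemma and (9), the estimates $\hat T_n=U_{k(n)}$ attain the rate. This part uses only (C1).

Now take any sequence of estimates, and let

$$\mathcal F_j=\big\{f:P_f\{\|\hat T_n-Tf\|\le ja_n\text{ for all }n\}\ge1/j\big\}.$$

The probability here is the infimum of the corresponding probabilities over finite ranges of $n$. These are upper semicontinuous in $f$, by the argument used for Theorem 2. So $\mathcal F_j$ is closed. Outside $\bigcup_j\mathcal F_j$, relation (12) holds. In view of Baire's theorem, it remains to derive (10) and (11) from the assumption that some $\mathcal F_j$ contains a ball. Under that assumption Lemma 1 gives estimates $\tilde T_n$ and constants $A,\gamma>0$ with

$$P_f\{\|\tilde T_n-Tf\|\le Aa_n\text{ for all }n\}\ge\gamma\qquad\text{for all }f\in\mathcal F. \tag{13}$$

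We prove (11) with $C=32ASc_0$. Write $\eta_k=\eta(C2^{-k})$, and consider only those $k\ge1$ for which $\eta_k<\infty$. With $u_k=\eta_k+1/n_k$ we have $\omega(u_k)>C2^{-k}$. By (1) and (C3) there is $g_k\in\mathcal F$ such that

$$H^2(g_k,f_c)\le u_k/(2S),\qquad\|Tg_k-Tf_c\|\ge16A2^{-k}.$$

Moving $g_k$ toward $f_c$, we make the second relation an equality. Put $f_*=(f_c+f_0)/2$ and $f_k=(g_k+f_0)/2$. Then $\|Tf_k-Tf_*\|=8A2^{-k}$, and therefore

$$\|Tf_k-Tf_l\|\ge4A2^{-k},\qquad l>k. \tag{14}$$

Moreover, by (C1),

$$\int\frac{(f_k-f_*)^2}{f_*}\,d\mu\le\int(\sqrt{g_k}-\sqrt{f_c})^2\,\frac{g_k+f_c}{f_0+f_c}\,d\mu\le2S\,H^2(g_k,f_c)\le u_k. \tag{15}$$

Consider the events

$$G_k=\{\|\tilde T_n-Tf_k\|\le Aa_n\text{ for all }n\le n_k\}.$$

They are pairwise disjoint. Indeed, on $G_k\cap G_l$ with $l>k$, the point $\tilde T_{n_k}$ would be within $A2^{-k}$ of both $Tf_k$ and $Tf_l$, contrary to (14). The event $G_k$ involves only $n_k$ observations. Hence (13), (15) and the Cauchy–Schwarz inequality give

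$$\gamma^2\le P_{f_k}(G_k)^2\le(1+u_k)^{n_k}P_{f_*}(G_k)\le e^{1+n_k\eta_k}P_{f_*}(G_k).$$

Summation yields $\sum_ke^{-n_k\eta_k}\le e/\gamma^2$, which is (11).

We turn to (10). By (11), $n_k\eta_k>1$ for large $k$, so that $\omega(1/n_k)\le C2^{-k}$. Together with (9) this gives $\omega(1/m)=O(a_m)$. Choose $M$ with $(1-\gamma)^M\le1/32$, and apply $\tilde T_m$ independently to $M$ disjoint blocks of $m$ observations. By (13), except with probability $1/32$, one of the results is within $Aa_m$ of $Tf$. Lemma 2, applied to one more block with $v=4m^{-1}\log(32M)$, shows that

$$R_{(M+1)m}(1/16)\le3Aa_m+\omega(v)=O(a_m).$$

Now (4) with $s=1/(16(M+1))$ gives (10). ∎

*Remark 1.* The proof also describes confidence sequences. Under (C1) and (C3), and for any fixed $\gamma\in(0,1)$, conditions (10) and (11) are necessary and sufficient for (13) to hold with some estimates and some $A$. For sufficiency, use the constant estimate $Tf_0$ until the remaining sum of the $e^{-t_k}$ falls below $1-\gamma$.

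We next deduce the iterated logarithm. No regularity of $\omega$ or $R_n$ is assumed.

**THEOREM 4.** *For $n\ge16$, let $b_n=R_n+\omega(n^{-1}\log\log n)$. Under (C1), $\{b_n\}$ is an almost sure rate. Under (C1)–(C3), no sequence $a_n=o(b_n)$ is an almost sure rate.*

*Proof.* Write $L_n=\log\log n$. By (2), $\omega(1/n)\le32R_n$. By (1), (3) and (4), it follows that $R_m\le32R_{2m}(1/16)=O(R_{2m})$. Thus $b_m=O(b_{2m})$, and $\{b_n\}$ is nonincreasing. Apply (3) with sample size $2^k$ and $\delta=k^{-2}$, and keep the resulting estimate for $2^k\le n<2^{k+1}$. The Borel–Cantelli lemma gives the first assertion.

Suppose that $a_n=o(b_n)$ is an almost sure rate. Replacing $a_n$ by $\sup_{m\ge n}a_m$, we may assume that it is nonincreasing. It tends to zero, since $b_n$ is bounded. By (10), $R_n=o(b_n)$. Consequently both $a_n$ and $\omega(1/n)$ are $o(\omega(L_n/n))$. For all $n$ beyond some $m_0$, therefore,

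$$\omega(1/n)\le\tfrac12\,\omega(1/\lfloor n/L_n\rfloor).$$

This can be iterated at least $\log(n/m_0)/\log(2L_n)$ times, a number which eventually exceeds $2\sqrt{\log n}$. Hence, for large $n$,

$$a_n\le L_n\,\omega(1/n)\le2^{-\sqrt{\log n}}.$$

Take $m=n_k-1$ with $k$ large. From $a_m>2^{-k}$ we get $\log m<k^2$, and so $L_m/m\le4n_k^{-1}\log k$. By (1),

$$2^k\,\omega(n_k^{-1}\log k)\ge\frac{\omega(L_m/m)}{4a_m}\to\infty .$$

For every $C$ we thus have $n_k\eta(C2^{-k})\le\log k$ for all large $k$. This contradicts (11). ∎

The closest earlier lower bounds are those of Farrell [11] for exponential families and of Duchi and Haque [9] for real parameters. They show that an iterated logarithm is necessary when the error probability is controlled uniformly in time and in the parameter. A change of measure on disjoint events, one for each scale, was used in sequential testing by Chen and Li [6]. We know of no earlier description of all almost sure rates for a general class and a general norm.

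*Remark 2.* Condition (C3) cannot be dropped from Theorems 3 and 4. Let $\xi_k,\xi_k'$, $k\ge1$, be distinct Rademacher functions on $[0,1]$. Consider the densities

$$f=1+\tfrac14\sum_k(\lambda_k\xi_k+\theta_k\xi_k'),\qquad\lambda_k\ge0,\quad\sum_k\lambda_k\le1,\quad|\theta_k|\le4^{-k}\lambda_k,$$

and $Tf=\sum2^k\theta_k$. Condition (C1) holds with $f_0=1$, and (C2) holds with the $\ell_1$ norm of the coefficients. The pairs $\lambda_k=1$, $\theta_k=\pm4^{-k}$ show that $\omega(u)\ge cu^{1/4}$ for $u\le1$. Nevertheless $n^{-1/4}$ is an almost sure rate.

To see this, for $16^J\le n<16^{J+1}$ let $\hat\lambda_k$ and $\hat\theta_k$ be four times the means of $\xi_k$ and $\xi'_k$ over the first $16^J$ observations. Write $i=J-k$. Estimate $Tf$ by the sum of $2^k\hat\theta_k$ over those $k\le J$ for which $\hat\lambda_k\ge3^{-i}$. By Hoeffding's inequality, almost surely $\max_{k\le J}|\hat\lambda_k-\lambda_k|\le3^{-J}/2$ for large $J$. The omitted terms then contribute $O(2^{-J})$, and the retained ones have $\lambda_k\ge3^{-i}/2$. Moreover,

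$$P\{|\hat\theta_k-\theta_k|>8\cdot4^{-J}\sqrt{i+1}\}\le2e^{-2i}.$$

The sum of these bounds over all pairs $(k,i)$ with $\lambda_k\ge3^{-i}/2$ is at most $4\sum_{k,i}\lambda_k(3e^{-2})^i<\infty$. So the error of the retained terms is also $O(2^{-J})$ almost surely.

## V. Spaces of Densities

Smoothness assumptions such as those of [14] place $f$ in a space without bounding its norm. Our results extend to that situation, and the three conditions reduce to one. Let $\mathbb F$ be a Banach space of functions that contains a density $f_0$ and satisfies

$$|g|\le c\,\|g\|_{\mathbb F}\,f_0\qquad\text{for all }g\in\mathbb F. \tag{16}$$

Let $T:\mathbb F\to\mathbb B$ be a bounded linear operator which is not constant on densities. Denote by $\mathcal F^{(j)}$ the set of densities with $\|f-f_0\|_{\mathbb F}\le j$.

**THEOREM 5.** *Under (16), the class $\mathcal F^{(1)}$ satisfies (C1)–(C3). A nonincreasing sequence tending to zero is an almost sure (almost complete) rate for the class of all densities in $\mathbb F$ if and only if it is one for $\mathcal F^{(1)}$.*

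*Proof.* Condition (C1) holds with $S=1+c$, and (C2) holds with the norm of $\mathbb F$. If $f,g\in\mathcal F^{(1)}$, then $g'=f_0+(f-g)/(2S)$ belongs to $\mathcal F^{(1)}$, and

$$H^2(g',f_0)\le\frac1{8S^2}\int\frac{(f-g)^2}{f_0}\,d\mu\le H^2(f,g).$$

So (C3) holds with $f_c=f_0$ and $c_0=2S$.

In the second assertion only the "if" part needs proof. By the proofs of Theorems 2 and 3, a rate for $\mathcal F^{(1)}$ is attained by means of estimates $U_k$ whose errors exceed given numbers $\rho_k$ with probabilities at most $\delta_k$, uniformly on $\mathcal F^{(1)}$, where $\sum\delta_k<\infty$. Mixing with $f_0$ as in Lemma 1, with $s=1/j$, gives estimates $U_k^{(j)}$ having the same property on $\mathcal F^{(j)}$, with $j\rho_k$ in place of $\rho_k$.

Choose integers $J_k\to\infty$ with $\sum J_k\delta_k<\infty$. Following Lepskii [19], use $U_k^{(j)}$ for the least $j\le J_k$ such that

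$$\|U_k^{(j)}-U_k^{(i)}\|\le2i\rho_k\qquad\text{for }j\le i\le J_k.$$

Let $f\in\mathcal F^{(j_0)}$ and $J_k\ge j_0$. Except with probability $J_k\delta_k$, all the estimates with $j_0\le i\le J_k$ meet their bounds. Then $j_0$ satisfies the displayed condition, and the selected estimate has error at most $3j_0\rho_k$. ∎

## VI. A Density and Its Derivatives

We return to the problem of Greblicki and Pawlak. Let $\mathcal H_r$ be the class of densities on the line with $(x-d/dx)^rf\in L_2$, or equivalently with $x^if^{(j)}\in L_2$ for $i+j\le r$. Let $I$ be a compact interval and $x_0$ an interior point of it. Put

$$\alpha=\frac{r-p}{2r+1},\qquad\beta=\frac{2(r-p)-1}{4r}.$$

**COROLLARY.** *Let $r\ge2$ and $0\le p<r$ be integers. In estimating $f^{(p)}$ on $\mathcal H_r$, each rate in the following table is attainable, and no rate of smaller order is.*

| Error | Almost sure | Almost complete |
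|---|---|---|
| $L_2$ norm on the line | $n^{-\alpha}$ | $n^{-\alpha}$ |
| at the point $x_0$ | $(n^{-1}\log\log n)^\beta$ | $(n^{-1}\log n)^\beta$ |
| uniform on $I$ | $(n^{-1}\log n)^\beta$ | $(n^{-1}\log n)^\beta$ |

*Proof.* We place $\mathcal H_r$ between two spaces satisfying (16). Let $W_2^r$ be the Sobolev space and $f_0$ the density proportional to $(1+x^2)^{-3/4}$. Let $\mathbb F^+$ be the space with norm $\|g\|_{W_2^r}+\sup|g|/f_0$. It contains $\mathcal H_r$, because every $f\in\mathcal H_r$ is bounded and

$$\sup_x|x|^3f(x)^2\le\int\big(3x^2f^2+2|x^2f|\,|xf'|\big)\,dx<\infty .$$

Let $\mathbb F^-$ be the direct sum of the multiples of the normal density and the elements of $W_2^r$ vanishing outside $I$. It satisfies (16) with the normal density in the role of $f_0$, and its densities lie in $\mathcal H_r$.

By Theorems 2, 4 and 5, it suffices to bound $R_n$ and $\omega$ from above for the ball of $\mathbb F^+$ and from below for the ball of $\mathbb F^-$. These are standard fixed sample calculations, see [13, 25].

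For the upper bounds, differentiate a kernel estimate with bandwidth $h$ and a smooth, compactly supported kernel of order $r$. Its bias is $O(h^{r-p})$ in $L_2$ and $O(h^{r-p-1/2})$ uniformly. Its random error is of order $(nh^{2p+1})^{-1/2}$ in $L_2$ and at $x_0$, and $\sqrt{\log n}$ times this on $I$. In the three cases $R_n$ is thus $O(n^{-\alpha})$, $O(n^{-\beta})$ and $O((n^{-1}\log n)^\beta)$. The densities of the ball are uniformly bounded, so $\Delta=f-g$ satisfies $\|\Delta\|_2^2=O(H^2(f,g))$. The inequalities

$$\|\Delta^{(j)}\|_2\le\|\Delta\|_2^{1-j/r}\|\Delta^{(r)}\|_2^{j/r},\qquad\|\Delta^{(p)}\|_\infty^2\le2\|\Delta^{(p)}\|_2\|\Delta^{(p+1)}\|_2$$

give $\omega(u)=O(u^{(r-p)/(2r)})$ in the first case and $\omega(u)=O(u^\beta)$ in the other two.

For the lower bounds, take a smooth, compactly supported $\psi$ with $\int\psi=0$ and $\psi^{(p)}(0)\ne0$. Adding $ch^{r-1/2}\psi((x-x_0)/h)$ to the normal density gives $H^2=O(h^{2r})$. Hence $\omega(u)\ge c'u^\beta$ for small $u$ in the last two cases. Fano's lemma, applied to about $1/h$ disjoint translates of this perturbation with $h^{2r}$ a small multiple of $n^{-1}\log n$, gives $R_n\ge c'(n^{-1}\log n)^\beta$ on $I$. Applied to a Varshamov–Gilbert family of sums of translates of $ch^r\psi(x/h)$, with $h=n^{-1/(2r+1)}$, it gives $R_n\ge c'n^{-\alpha}$ in $L_2$. ∎

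For $r\ge2$, therefore, the factor $\log n$ in the almost complete bound of [14] for the integrated square error is not required by the problem. The uniform rate $n^{-(2(r-p)-1)/(4r+2)}\log n$ given there can be improved by a power of $n$. At a point, every estimate must pay an iterated logarithm almost surely and a full logarithm almost completely. The upper bounds in this example can also be obtained from the classical theory of kernel estimates. What the general theorems add is that no estimate does better, even with constants depending on the density and, in the almost sure case, on the sample path.
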